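# Bounded Linear Monotone Operators Whose Generalized Resolvents Generate a Flow under Every Uniformly Convex and Uniformly Smooth Renorming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a 2-uniformly convex and uniformly smooth Banach space and let $B:E^*\to E$ be bounded, linear, and monotone. For small steps and small total anchor weight, the proximal and modified Mann iterations for the resolvent $(I+rBJ)^{-1}$ discretize the equation $x'+BJx=0$. We prove that this equation is solvable from every point, for every equivalent uniformly convex and uniformly smooth norm, if and only if $B-B^*$ is compact. In $L^p[0,1]$ with its usual norm and $1<p<2$, we construct such operators, either skew or arbitrarily close to symmetric in angle, for which a dense set of initial points admits no local solution. We also determine the bounded linear monotone preconditioners under which all convex $C^1$ gradient flows in a Hilbert space remain locally solvable.

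## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, pairing $\langle\cdot,\cdot\rangle$, and normalized duality mapping $J$. We call a norm *regular* if it is uniformly convex and uniformly smooth. To approximate zeros of a maximal monotone operator $B\subset E^*\times E$, Ibaraki and Takahashi [1, 2] extended the proximal point algorithm by means of the generalized resolvent $J_r=(I+rBJ)^{-1}$. Plubtieng and Sriprad [3] combined their two iterations into the scheme $x_1=x$ and

$$
\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\\
x_{n+1}&=\beta_nx+(1-\beta_n)y_n.
\end{aligned}\tag{1.1}
$$

All the convergence theorems in [3] keep $r_n$ away from zero. When the steps $r_n$ and the total weight $\sum\beta_n$ are small, (1.1) is a discretization of

$$
x'(t)+BJx(t)\ni0,\qquad x(0)=x.\tag{1.2}
$$

Classical resolvents generate a flow in this limit. This was shown by Kōmura [4] for monotone operators in Hilbert spaces and by Crandall and Liggett [5] for accretive operators in Banach spaces. The operator $BJ$ need not be accretive, so these theorems do not apply to $J_r$.

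In the variable $u=Jx$, (1.2) is a doubly nonlinear equation. The existence theorems of Grange and Mignot [6] and DiBenedetto and Showalter [7] for such equations rely on compactness. When $B$ is a subdifferential, (1.2) is also called a mirror flow. For recent work on these flows, see Aubin-Frankowski, Sodini, and Stefanelli [8], who obtain them as limits of proximal schemes under suitable assumptions, and Shimoyama [9]. If $B$ is linear and symmetric, no compactness is needed, because the method of Brezis [10] turns (1.2) into a gradient flow in a Hilbert space.

Continuity alone does not give existence in infinite dimensions, as shown by Yorke [11], Godunov [12], and Hájek and Johanis [13]. Their vector fields, however, are not subject to any monotonicity requirement. We know of no earlier example of nonexistence for (1.2) in which $B$ is a bounded linear monotone operator.

In this paper we ask which bounded linear monotone operators have a flow whichever regular norm is used to form their resolvents. For a 2-uniformly convex and uniformly smooth space, Theorem 4.3 gives the answer:

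$$
\text{(1.2) is solvable for all }x\text{ and all equivalent regular norms}
\iff B-B^*\text{ is compact}.\tag{1.3}
$$

Sufficiency is a short extension of the method of [7, 10] and is proved in Section 3. The main result is necessity, proved in Section 4. In Section 5 we show that for $1<p<2$ nonexistence occurs with the usual norm of $L^p[0,1]$, and we treat preconditioned gradient flows in Hilbert spaces.

The construction uses two earlier ideas. From Yorke [11] we take the device of activating the coordinates one at a time, starting from infinity. From Colombini, De Giorgi, and Spagnolo [14] we take amplification by variable coefficients on shrinking time intervals. Here the equation is autonomous and $B$ is linear, so the coefficients have to be produced by the norm.

## 2. Preliminaries

If the norm of $E$ is regular, then $J$ is the gradient of $\frac12\|\cdot\|^2$. It is monotone, homogeneous, and bijective, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. The space $E$ is *2-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^2$. Hilbert spaces and the spaces $L^p$ with $1<p\le2$ are 2-uniformly convex and uniformly smooth. Both properties pass to closed subspaces and to $\ell^2$-sums of two spaces.

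**Lemma 2.1** (see [15]). *If $E$ is 2-uniformly convex and uniformly smooth, there is a constant $C_E$ such that*

$$
\|u+v\|^2\le\|u\|^2+2\langle J^{-1}u,v\rangle+C_E\|v\|^2,\qquad u,v\in E^*.
$$

**Lemma 2.2** (see [16]). *Let $1<p<\infty$ and let $\Omega$ be a nondegenerate interval. Every separable real Hilbert space embeds linearly and isometrically in $L^p(\Omega)$. By splitting $\Omega$, so does every countable $\ell^p$-sum of such spaces.*

**Lemma 2.3** (see [17]). *Let $1<p<2$, let $X$ have type 2, and let $T:X\to L^p[0,1]$ be bounded and linear. Then $Tu=g\,T_0u$ for some bounded linear $T_0:X\to L^2[0,1]$ and some nonnegative $g\in L^{2p/(2-p)}[0,1]$.*

From now on the norm of $E$ is regular, and $B:E^*\to E$ is bounded, linear, and monotone, that is, $\langle Bu,u\rangle\ge0$. Its adjoint $B^*:E^*\to E$ is given by $\langle B^*u,v\rangle=\langle Bv,u\rangle$. We write

$$
R=\tfrac12(B+B^*),\qquad S=\tfrac12(B-B^*),
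$$

and call $B$ *symmetric* if $S=0$ and *skew* if $R=0$. Since $B$ is maximal monotone, $J_r$ is single-valued and defined on all of $E$ (see [1]). Pairing $z+rBJz=x$ with $Jz$ gives $\|J_rx\|\le\|x\|$.

A *local solution* of (1.2) is a $C^1$ solution on some interval $[0,T]$ with $T>0$. Every bounded measurable solution of the integral form of (1.2) is Lipschitz, and hence is $C^1$.

Consider a finite run $x_1,\dots,x_{M+1}$ of (1.1), with $\alpha_n\in[0,1)$, $\beta_n\in[0,1]$, and $r_n>0$. Put

$$
\tau_1=0,\qquad \tau_{n+1}=\tau_n+(1-\alpha_n)r_n,\qquad T=\tau_{M+1}.
$$

The piecewise affine curve $X$ with $X(\tau_n)=x_n$ is called a *Mann polygon* on $[0,T]$. Its *mesh* is $\max r_n+\sum\beta_n$. For example, $\alpha_n=\beta_n=0$ and $r_n=T/M$ give $X(T)=J_{T/M}^Mx$.

**Lemma 2.4.** *Let $X_m$ be Mann polygons on $[0,T]$ starting at $x$, with mesh tending to zero. Then $\|X_m(t)\|\le\|x\|$, and there are step functions $u_m$ with $\|u_m(t)\|\le\|x\|$ such that, uniformly in $t$,*

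$$
X_m(t)=x-B\int_0^tu_m(s)\,ds+o(1),\qquad u_m(t)=JX_m(t)+o(1).\tag{2.1}
$$

*If a subsequence converges in norm at every $t\in[0,T]$, its limit solves (1.2).*

*Proof.* By induction, $\|x_n\|\le\|x\|$ and $\|y_n\|\le\|x\|$. Put $u(t)=JJ_{r_n}x_n$ on $[\tau_n,\tau_{n+1})$, extended to $T$ by continuity. Then

$$
x_{n+1}-x_n=-(\tau_{n+1}-\tau_n)Bu(\tau_n)+\beta_n(x-y_n).
$$

Summation gives the first relation. For $t\in[\tau_n,\tau_{n+1}]$ we also have

$$
\|X(t)-J_{r_n}x_n\|\le2(r_n\|B\|+\beta_n)\|x\|.
$$

The second relation follows from the uniform continuity of $J$. The last assertion follows from (2.1) by dominated convergence. □

## 3. Convergence Theorems

This section proves sufficiency in (1.3). It does not use 2-uniform convexity.

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth, and let $B:E^*\to E$ be bounded, linear, and monotone, with $B-B^*$ compact. Let $x\in E$ and $T>0$. Every sequence of Mann polygons on $[0,T]$ starting at $x$, with mesh tending to zero, has a subsequence converging uniformly to a solution of (1.2). In particular, (1.2) has a solution on $[0,\infty)$.*

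*Proof.* Take $u_m$ from Lemma 2.4 and put $U_m(t)=\int_0^tu_m$. By (2.1) and the monotonicity of $J$,

$$
X_m=x-BU_m+o(1),\qquad \langle X_m-X_n,u_m-u_n\rangle\ge-o(1),\tag{3.1}
$$

uniformly as $m,n\to\infty$. The curves $SU_m$ are equi-Lipschitz and lie in a compact set. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which they converge uniformly.

Put $U=U_m-U_n$. Then $RU=-(X_m-X_n)+o(1)$, so that almost everywhere

$$
\frac12\frac{d}{dt}\langle RU,U\rangle=\langle RU,u_m-u_n\rangle\le o(1).\tag{3.2}
$$

The Cauchy–Schwarz inequality for the nonnegative form $\langle Ru,v\rangle$ gives $\|RU\|^2\le\|R\|\langle RU,U\rangle$. Since $U(0)=0$, we conclude that $RU\to0$ uniformly. Thus $\{X_m\}$ is uniformly Cauchy, and its limit is a solution by Lemma 2.4. Joining solutions on successive intervals gives a solution on $[0,\infty)$. □

For $S=0$ we recover the classical symmetric case.

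**Corollary 3.2** (compare [7, 10]). *If, in addition, $B$ is symmetric, then the solution of (1.2) is unique, and $J_{t/n}^nx\to x(t)$ for every $t>0$.*

*Proof.* For two solutions, (3.1) and (3.2) hold without error terms, so the solutions coincide. All subsequential limits in Theorem 3.1 are therefore equal. □

## 4. Nonexistence of the Flow

We first treat multiplication by a nonreal number on a complex Hilbert space. We then find a small perturbation of this operator inside every $B$ whose skew part is not compact.

Complex Hilbert spaces are regarded as real ones, with the real part $(\cdot,\cdot)$ of the inner product and the norm $|\cdot|$. Adjoints and gradients refer to this real structure. Fix

$$
1<p<2,\qquad 0<\vartheta\le\pi/2,\qquad \zeta=e^{i\vartheta},\qquad c=\cos\vartheta.
$$

Choose an integer $d$ with $d(2-p)>1$, and put

$$
\delta_k=2^{-k},\qquad \rho=2^{2d+2},\qquad \sigma_k=\rho^{-k}=\delta_k^{2d+2}.
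$$

Let $\{e_n\}$ be the unit vector basis of complex $\ell^2$. Let $K_k$ be the closed span of $\{e_n:n\ge k\}$, and let $P_k$ be the orthogonal projection onto $K_k$. Define the Hilbert sum

$$
Y=\bigoplus_{k\ge1}Y_k,\qquad Y_k=\mathbb C^{d+1}\oplus K_k,
$$

with orthogonal projections $\pi_k$ onto $Y_k$. We write $y=(Z_k,a_k)_{k\ge1}$ and $a=(a_k)_{k\ge1}$, and use the normalized coordinates

$$
z_k=(z_{k0},\dots,z_{kd})=Z_k/\delta_k,\qquad b_k=a_k/\sigma_k.
$$

Let $Q$ be the operator on $Y$ that multiplies $Z_{kl}$ by $l+1$ and leaves $a$ unchanged. The initial point $y^0\in Y$ is given by

$$
z_k=(1,\dots,1),\qquad b_k=k^{-3/2}e_k.\tag{4.1}
$$

The norm depends on an integer $N\ge0$ and a number $w>0$, to be chosen later. We require $N=0$ if $c=0$. Divide $[1/(k+1),1/k]$ into equal intervals $I_{k0},\dots,I_{kN}$, ordered from left to right, and let $t_{kj}$ be the midpoint of $I_{kj}$. Put $w_{k0}=w$ and $w_{kj}=k$ for $1\le j\le N$. Taking real and imaginary parts coordinatewise, define

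$$
\begin{aligned}
\Lambda_{k0}a&=\frac{\operatorname{Re}(\zeta^Na_{k+1})-P_{k+1}\operatorname{Re}(\zeta a_k)}{\sqrt2}\in\operatorname{Re}K_{k+1},\\
\Lambda_{kj}a&=\operatorname{Im}(\zeta^ja_k)\in\operatorname{Re}K_k,\qquad 1\le j\le N.
\end{aligned}\tag{4.2}
$$

For $0\le j\le N$, set

$$
m_{kj}=\delta_k^{-d}\sum_{l=0}^d\binom dl\bigl(-e^{-\zeta t_{kj}}\bigr)^{d-l}z_{kl},\qquad
\xi_{kj}=\frac{\Lambda_{kj}a}{\sigma_k},
$$

$$
L_{kj}y=\Bigl(\frac{w_{kj}\sigma_k^2}{\delta_k}\Bigr)^{1/p}(z_{k0},m_{kj},\xi_{kj}).
$$

Each $L_{kj}$ is a real-linear map into a Hilbert space. Finally, let

$$
\|y\|_*^p=(Qy,y)^{p/2}+\sum_{k,j}|L_{kj}y|^p,\qquad H(y)=\frac1p\|y\|_*^p.\tag{4.3}
$$

We have $\|L_{kj}\|^p\le Ck\sigma_k^{2-p}/\delta_k\le Ck\delta_k$, which is summable. Hence $\|\cdot\|_*$ is equivalent to $|\cdot|$, and $H$ may be differentiated term by term. By Lemma 2.2, $(Y,\|\cdot\|_*)$ embeds isometrically in $L^p$. It is therefore 2-uniformly convex and uniformly smooth.

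The variable $z_k$ serves as a timer, which makes the term $(k,j)$ negligible outside $I_{kj}$. The term $(k,0)$ copies a vector from $a_{k+1}$ to $a_k$, with a gain that decreases for large vectors. The other terms amplify the copy. Along a solution, the successive copies would have convergent directions although their supports move to infinity.

**Proposition 4.1.** *There are $N$ and $w$, depending only on $p,d,\vartheta$, with the following property. Let $\Delta$ be a bounded real-linear operator on $Y$ with $\|\pi_k\Delta\|\le\sigma_k^2$ for all $k$, and let $\chi$ be a positive continuous function. Then*

$$
y'=-\chi(t)(\zeta+\Delta)\nabla H(y),\qquad y(0)=y^0,\tag{4.4}
$$

*has no local solution.*

*Proof.* Leave $N$ and $w$ unspecified for now, and suppose that there is a solution. After a change of time, it satisfies

$$
y'=-\zeta\Bigl(Qy+\mu(t)\sum_{k,j}|L_{kj}y|^{p-2}L_{kj}^*L_{kj}y\Bigr)+f(t)\tag{4.5}
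$$

on an interval $[0,T]$ with $T\le1$, where

$$
\mu=(Qy,y)^{1-p/2},\qquad \mu(0)/2\le\mu(t)\le2\mu(0),\qquad |\pi_kf(t)|\le C\sigma_k^2.
$$

By (4.1), $\mu(0)$ depends only on $p$ and $d$. Below, $k$ is always sufficiently large. The constants $C$ and the constants in $O(\cdot)$ may depend on $N$, $w$, and the solution, but not on $k$ or $t$.

Put $M_{kj}=\zeta\Lambda_{kj}^*\Lambda_{kj}$ and

$$
h_{kj}(t)=\mu(t)\frac{w_{kj}}{\delta_k}\bigl(|z_{k0}|^2+|m_{kj}|^2+|\xi_{kj}|^2\bigr)^{(p-2)/2}.
$$

The $a_k$-component of (4.5) is

$$
a_k'=-\zeta a_k-\sum_{j=0}^Nh_{kj}(M_{kj}a)_k-h_{k-1,0}(M_{k-1,0}a)_k+O(\sigma_k^2).\tag{4.6}
$$

For $\omega\in\mathbb C$, the adjoint of $b\mapsto\operatorname{Re}(\omega b)$ is $\xi\mapsto\bar\omega\xi$. Hence $\Lambda_{kj}\Lambda_{kj}^*=I$ and $\Lambda_{kj}\zeta\Lambda_{kj}^*=cI$. In particular, $\|M_{kj}\|\le1$ and $M_{kj}^2=cM_{kj}$. The evolution operator from time $s$ to time $t$ of the equation $a'=-h(t)M_{kj}a$ is therefore

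$$
I-\varphi\Bigl(\int_s^th\Bigr)M_{kj},\qquad \varphi(\eta)=\int_0^\eta e^{-c\tau}\,d\tau.\tag{4.7}
$$

The operator $M_{k0}$ acts only on the pair $(a_k,a_{k+1})$. For $j\ge1$, $M_{kj}$ acts only on $a_k$, and we also regard it as an operator on $K_k$. Explicitly,

$$
(M_{k0}a)_k=-\frac{\sigma_k\xi_{k0}}{\sqrt2},\qquad
M_{kj}b=i\bar\zeta^{\,j-1}\operatorname{Im}(\zeta^jb)\quad(j\ge1).\tag{4.8}
$$

*Step 1. The coefficients.* The linear map $Z_k\mapsto(z_{k0},m_{kj})$ has norm at most $C\delta_k^{-d-1}$. Thus (4.5) gives

$$
\begin{aligned}
|z_{kl}'+\zeta(l+1)z_{kl}|
&\le Ck\sigma_k^2\delta_k^{-d-3}\bigl(\delta_k^{-d}|z_k|\bigr)^{p-1}+C\sigma_k^2/\delta_k\\
&\le Ck\delta_k^{2d+1}(1+|z_k|).
\end{aligned}
$$

By Gronwall's inequality, $z_{kl}(t)=e^{-\zeta(l+1)t}+O(k\delta_k^{2d+1})$. The binomial formula then yields

$$
z_{k0}=e^{-\zeta t}+o(1),\qquad
m_{kj}=\delta_k^{-d}e^{-\zeta t}\bigl(e^{-\zeta t}-e^{-\zeta t_{kj}}\bigr)^d+o(1),
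$$

uniformly on $[0,T]$. For $t,t'\in[0,1]$ we have

$$
|t-t'|/12\le|e^{-\zeta t}-e^{-\zeta t'}|\le|t-t'|.
$$

Consequently $h_{kj}$ is continuous, and there is $\kappa\ge1$, *depending only on $p$ and $d$*, such that

$$
\frac1\kappa\le\frac{\delta_kh_{kj}(t)}{w_{kj}}
\Bigl(1+\Bigl|\frac{t-t_{kj}}{\delta_k}\Bigr|^d+|\xi_{kj}(t)|\Bigr)^{2-p}\le\kappa.\tag{4.9}
$$

We record three consequences. Outside the interior of $I_{kj}$ we have $|t-t_{kj}|\ge1/(Ck^2)$. Since $d(2-p)>1$, at such times

$$
h_{kj}(t)\le Ck\delta_k^{-1}(k^2\delta_k)^{d(2-p)}\le k^{-2}.\tag{4.10}
$$

Integration over $|t-t_{kj}|\le\delta_k$ gives

$$
\eta_{kj}:=\int_{I_{kj}}h_{kj}\ge\frac{2w_{kj}}{\kappa\,(2+\sup_{I_{kj}}|\xi_{kj}|)}.\tag{4.11}
$$

Finally, put $\nu=p-1+1/d<1$. The function $X\mapsto X(D+X)^{p-2}$ is increasing for every $D>0$, and $\int_{\mathbb R}X(|s|^d+X)^{p-2}\,ds=CX^\nu$. Hence

$$
\int_0^Th_{k0}\le C,\qquad
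\int_0^Th_{k0}|\xi_{k0}|\le C\sup_{[0,T]}|\xi_{k0}|^\nu.\tag{4.12}
$$

*Step 2. The functions $b_k$ are uniformly bounded.* Put

$$
A_k=\sup_{[0,T]}|b_k|,\qquad A_0=0,\qquad \bar A_k=\max\{A_{k-1},A_k,A_{k+1}\}.
$$

By (4.6),

$$
b_k'=-\zeta b_k-\sum_{j=1}^Nh_{kj}M_{kj}b_k+g_k,\tag{4.13}
$$

where

$$
|g_k|\le h_{k0}|\xi_{k0}|+\rho h_{k-1,0}|\xi_{k-1,0}|+C\sigma_k.
$$

Both $|\xi_{k0}|$ and $|\xi_{k-1,0}|$ are at most $2\bar A_k$. Thus (4.12) gives $\int_0^T|g_k|\le C(1+\bar A_k^\nu)$.

The forward evolution operators of the homogeneous part of (4.13) are bounded independently of $k$. This is clear if $N=0$. If $N\ge1$, then $c>0$, and the endpoints of $I_{k1},\dots,I_{kN}$ cut $[0,T]$ into at most $N+2$ intervals. By (4.10), on each interval at most one coefficient $h_{kj}$ exceeds 1. By (4.7), the evolution operators of that term alone have norm at most $1+1/c$. Variation of constants and Gronwall's inequality control the remaining terms.

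It follows that $A_k\le C(1+\bar A_k^\nu)$. Since $\nu<1$, there is $C_1$ with

$$
A_k\le C_1+\frac{\bar A_k}{4\rho}.
$$

After enlarging $C_1$, this holds for every $k\ge1$. Since $y$ is bounded, we also have $A_k\le C\rho^k$. For each $m$, the number

$$
D_m=\sup_k\,(2\rho)^{-|k-m|}A_k
$$

is therefore finite, and it satisfies $D_m\le C_1+D_m/2$. Thus $A_m\le D_m\le2C_1$. In particular, all the $\xi_{kj}$ are uniformly bounded.

*Step 3. A recurrence.* Define the real vectors

$$
v_k=\operatorname{Re}\bigl(\zeta^Nb_k(1/k)\bigr)\in K_k.
$$

On $[0,1/(k+1)]$, (4.6), (4.10), and Step 2 give $b_k'=-\zeta b_k+O(k^{-2})$. At the left endpoint $1/(k+1)$ of $I_{k0}$ we therefore have

$$
b_k=k^{-3/2}e_k+O(k^{-2}),\qquad
\xi_{k0}=\frac{v_{k+1}}{\sqrt2\rho}+O(k^{-2}).\tag{4.14}
$$

On $I_{k0}$, the pair $q=(a_k,a_{k+1})/\sigma_k$ satisfies $q'=-h_{k0}M_{k0}q+O(1)$. This interval has length at most $k^{-2}$, and the operators (4.7) are bounded by (4.12). By (4.8) and (4.14), the value of $b_k$ at the right endpoint of $I_{k0}$ is

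$$
\lambda_kv_{k+1}+k^{-3/2}e_k+O(k^{-2}),\qquad \lambda_k=\frac{\varphi(\eta_{k0})}{2\rho}.\tag{4.15}
$$

Moreover, $\xi_{k0}'=-ch_{k0}\xi_{k0}+O(1)$ on $I_{k0}$, so $|\xi_{k0}|\le|v_{k+1}|+1$ there. By (4.11) and Step 2, there is $\lambda>0$ such that

$$
\lambda_k\ge\lambda,\qquad\text{and}\qquad
\lambda_k\ge\frac{\varphi(w/(2\kappa))}{2\rho}\quad\text{if }|v_{k+1}|\le1.\tag{4.16}
$$

For $1\le j\le N$, we have $b_k'=-h_{kj}M_{kj}b_k+O(1)$ on $I_{kj}$. Up to an error $O(k^{-2})$, crossing this interval applies the operator $I-\varphi(\eta_{kj})M_{kj}$ to $b_k$. This operator acts on every coordinate by the same real-linear map of $\mathbb C$. Since $w_{kj}=k$, (4.11) gives $\eta_{kj}\to\infty$, and so $\varphi(\eta_{kj})\to1/c$. By (4.8), the limiting map sends $\bar\zeta^{\,j-1}$ to

$$
\bar\zeta^{\,j-1}(1-i\tan\vartheta)=\bar\zeta^{\,j}/c.
$$

The product of the $N$ operators thus multiplies all real vectors by one complex number, which tends to $\bar\zeta^Nc^{-N}$.

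Put $G=c^{-N}$, with $G=1$ when $N=0$. In both cases there are real numbers $G_k\to G$ such that

$$
v_k=G_k\bigl(\lambda_kv_{k+1}+k^{-3/2}e_k+O(k^{-2})\bigr).\tag{4.17}
$$

*Step 4. Choice of parameters and contradiction.* We require

$$
G\,\varphi\bigl(w/(2\kappa)\bigr)\ge8\rho.\tag{4.18}
$$

If $0<c<1$, take $w=1$ and $N$ large. If $c=0$, then $\varphi(\eta)=\eta$, and we take $N=0$ and $w=16\kappa\rho$. These choices depend only on $p,d,\vartheta$, so they can be made before the solution is given.

Since $e_k\perp v_{k+1}$, the vector $\lambda_kv_{k+1}+k^{-3/2}e_k$ has norm at least $\max\{\lambda_k|v_{k+1}|,k^{-3/2}\}$. The error in (4.17) is negligible in comparison. Hence

$$
|v_k|\ge\frac G2\max\{\lambda_k|v_{k+1}|,\ k^{-3/2}\}.\tag{4.19}
$$

With $\varepsilon_0=G\lambda/2$, (4.16) and (4.18) give $|v_k|\ge\min\{2|v_{k+1}|,\varepsilon_0\}$. Iterating this inequality and using (4.19) once more, we obtain

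$$
|v_k|\ge\min\{2^{m-1}G(k+m)^{-3/2},\ \varepsilon_0\},\qquad m\ge1.
$$

Letting $m\to\infty$ shows that $|v_k|\ge\varepsilon_0$.

By (4.16) and (4.17), $v_k$ is a positive multiple of $v_{k+1}+O(k^{-3/2})$. Therefore

$$
\left|\frac{v_k}{|v_k|}-\frac{v_{k+1}}{|v_{k+1}|}\right|\le Ck^{-3/2}.
$$

These unit vectors converge in norm. Their limit belongs to $\bigcap_kK_k=\{0\}$, which is a contradiction. □

**Theorem 4.2.** *Let $E$ be 2-uniformly convex and uniformly smooth, and let $B:E^*\to E$ be bounded, linear, and monotone. If $B-B^*$ is not compact, there are an equivalent 2-uniformly convex and uniformly smooth norm on $E$ and a point $x\in E$ for which (1.2) has no local solution.*

*Proof.* Since $E^*$ is reflexive and $S$ is not compact, there are a weakly null sequence $\{u_n\}$ and a bounded sequence $\{v_n\}$ in $E^*$ with $\langle Su_n,v_n\rangle\to1$. We have $Su_n\rightharpoonup0$. After passing to a subsequence and subtracting a weak limit, we may therefore assume that $v_n\rightharpoonup0$ too.

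Define $V_n:\mathbb C\to E^*$ by $V_n(s+it)=su_n+tv_n$. Along a subsequence, $V_n^*BV_n$ converges to a monotone real-linear map $\Gamma$ of $\mathbb C$ with $(\Gamma1,i)-(\Gamma i,1)=2$. Choose $n'>n$ so large that $V_n^*BV_{n'}$ and $V_{n'}^*BV_n$ have norm at most $1/n$, and put

$$
W_nz=V_nz+V_{n'}(iz).
$$

Then $W_n^*BW_n$ converges to the map $z\mapsto\Gamma z-i\Gamma(iz)$. This map commutes with $i$, so it is multiplication by a complex number. That number has real part $(\Gamma1,1)+(\Gamma i,i)\ge0$ and imaginary part 2. After multiplying the $W_n$ by a positive constant, we have

$$
W_n^*BW_n\to\zeta=e^{i\vartheta},\qquad 0<\vartheta\le\pi/2,\qquad W_nz\rightharpoonup0\quad(z\in\mathbb C).\tag{4.20}
$$

Take the space $Y$ of Proposition 4.1 for this $\vartheta$ and $p=3/2$. Let $\{f_n\}$ be a complex orthonormal basis of $Y$ such that each $f_n$ lies in some $Y_{k(n)}$. Put $\varepsilon_n=2^{-n}\sigma_{k(n)}^2$. By (4.20), we can select a subsequence of $\{W_n\}$ inductively so that

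$$
\|W_n^*BW_n-\zeta\|\le\varepsilon_n^2,\qquad
\|W_n^*BW_m\|\le\varepsilon_n\varepsilon_m\quad(n\ne m),\tag{4.21}
$$

and

$$
|\langle J^{-1}u,W_nz\rangle|\le2^{-n}\|u\|\,|z|\qquad\Bigl(u\in\sum_{m<n}W_m\mathbb C,\ z\in\mathbb C\Bigr).
$$

The last condition can be met because $J^{-1}$ maps the unit sphere of a finite-dimensional subspace to a compact set. For such $u$ and $z$, Lemma 2.1 gives

$$
\|u+W_nz\|^2\le(1+4^{-n})\|u\|^2+C|z|^2.
$$

Hence $W(\sum z_nf_n)=\sum W_nz_n$ defines a bounded real-linear operator $W:Y\to E^*$. By (4.21),

$$
A:=W^*BW=\zeta+\Delta,\qquad \|\Delta\|<1,\qquad \|\pi_k\Delta\|\le\sigma_k^2.
$$

In particular, $A$ is invertible.

Put $P=BWA^{-1}W^*$, so that $(I-P)BW=0$, and define

$$
\|x\|_1^2=\|W^*x\|_*^2+\|(I-P)x\|^2.\tag{4.22}
$$

This norm is equivalent to the original one, since $\|Px\|\le C|W^*x|$. It makes $E$ isometric to a closed subspace of $(Y,\|\cdot\|_*)\oplus_2E$, so it is 2-uniformly convex and uniformly smooth. If $\mathcal J_*$ denotes the gradient of $\frac12\|\cdot\|_*^2$, the duality mapping of $\|\cdot\|_1$ is

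$$
\mathcal Jx=W\mathcal J_*W^*x+(I-P)^*J(I-P)x.
$$

Suppose that $x'=-B\mathcal Jx$ has a local solution with $x(0)=BWA^{-1}y^0$. Put $g=(I-P)x$ and $u=(I-P)^*Jg$. Then $g(0)=0$ and

$$
\frac12\frac d{dt}\|g\|^2=-\langle Bu,u\rangle\le0.
$$

Thus $g\equiv0$. It follows that $y=W^*x$ satisfies

$$
y'=-A\mathcal J_*y=-\|y\|_*^{2-p}(\zeta+\Delta)\nabla H(y),\qquad y(0)=y^0.
$$

This contradicts Proposition 4.1. □

We can now prove the characterization (1.3).

**Theorem 4.3.** *Let $E$ be 2-uniformly convex and uniformly smooth, and let $B:E^*\to E$ be bounded, linear, and monotone. The following are equivalent.*

1. *$B-B^*$ is compact.*
2. *For every equivalent regular norm, every $x\in E$, and every $T>0$, each sequence of Mann polygons on $[0,T]$ starting at $x$, with mesh tending to zero, has a uniformly convergent subsequence.*
3. *For every equivalent regular norm and every $x\in E$, (1.2) has a solution on $[0,\infty)$.*
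4. *For every equivalent regular norm and every $x\in E$, (1.2) has a local solution.*

*Proof.* Condition (1) does not depend on the norm, so Theorem 3.1 gives (1)⇒(2). Lemma 2.4, applied on successive intervals, gives (2)⇒(3). The implication (3)⇒(4) is immediate, and (4)⇒(1) is Theorem 4.2. □

*Remark 4.4.* In the proof of (4)⇒(1), 2-uniform convexity is needed only to show that $W$ is bounded. We do not know whether this implication holds for every space with a regular norm. Theorem 4.3 makes no assertion about uniqueness.

## 5. Applications

We first consider $L^p=L^p[0,1]$ with its usual norm. Put $q=p/(p-1)$ and $\psi(s)=|s|^{p-2}s$, so that $Jx=\|x\|_p^{2-p}\psi(x)$ for $x\ne0$. If $2\le p<\infty$, then $J$ is Lipschitz, and (1.2) has a unique global solution for every bounded linear $B$. The next theorem shows that this range of $p$ is exact. It also shows that symmetry in Corollary 3.2 cannot be weakened to angle-boundedness in the sense of Browder and Gupta [18], however small the constant.

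**Theorem 5.1.** *Let $1<p<2$. There is a bounded linear monotone operator $B:L^q\to L^p$ such that (1.2) has no local solution for all $x$ in a dense subset of $L^p$. For these $x$ and any $T>0$, no sequence of Mann polygons starting at $x$, with mesh tending to zero, converges in norm at every point of $[0,T]$.*

*The operator can be chosen skew. Alternatively, for any given $\varepsilon>0$, it can be chosen so that*

$$
|\langle Bu,v\rangle-\langle Bv,u\rangle|\le2\varepsilon\langle Bu,u\rangle^{1/2}\langle Bv,v\rangle^{1/2},\qquad u,v\in L^q.\tag{5.1}
$$

*Proof.* Take $\vartheta=\pi/2$ in the skew case and $\vartheta=\arctan\varepsilon$ in the other. Let $Y$ be as in Proposition 4.1 for the given $p$. Put $\Omega_m=(2^{-m},2^{1-m})$, and choose linear isometries $V_m:(Y,\|\cdot\|_*)\to L^p(\Omega_m)\subset L^p$. Define

$$
B=\sum_{m\ge1}2^{-m}V_m\zeta V_m^*.
$$

Then

$$
\langle Bu,u\rangle=\cos\vartheta\sum_m2^{-m}|V_m^*u|^2,\qquad
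\langle Su,v\rangle=\sin\vartheta\sum_m2^{-m}(iV_m^*u,V_m^*v).
$$

Thus $B$ is monotone. It is skew in the first case, and it satisfies (5.1) in the second by the Cauchy–Schwarz inequality.

Let $\mathcal D$ be the set of $x\in L^p$ such that $x|_{\Omega_m}=sV_my^0$ for some $m$ and some $s>0$. It is dense, because $|\Omega_m|\to0$ and $s$ may be arbitrarily small. Suppose that a solution starts at such a point. Its restriction to $\Omega_m$ stays in the closed range of $V_m$, so we may write $x(t)|_{\Omega_m}=sV_my(t)$. Differentiating $H(y)=\|V_my\|_p^p/p$ gives $\nabla H(y)=V_m^*\psi(V_my)$. Therefore

$$
y'=-2^{-m}s^{p-2}\|x(t)\|_p^{2-p}\,\zeta\nabla H(y),\qquad y(0)=y^0.
$$

This contradicts Proposition 4.1 with $\Delta=0$. The assertion about polygons follows from Lemma 2.4. □

The set of initial points without a local solution can be dense, but it never has interior points.

**Theorem 5.2.** *Let $1<p<2$ and let $B:L^q\to L^p$ be bounded and linear. Then (1.2) has a local solution for all $x$ in a dense subset of $L^p$.*

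*Proof.* The spaces $L^q$ and $L^2$ have type 2. Apply Lemma 2.3 to $B$, and then to the adjoint of the resulting operator from $L^q$ to $L^2$. Let $g$ be 1 plus the sum of the two weights. We obtain

$$
Bu=gB_0(gu),\qquad 1\le g\in L^{2p/(2-p)},
$$

with $B_0$ bounded on $L^2$. Put $\gamma=g^{2/(2-p)}\in L^p$.

Fix $x\in L^p$ and $\varepsilon>0$, and write $x=\omega|x|$ with $\omega$ taking the values $\pm1$. For $v\in C([0,T];L^2)$, define

$$
x_v(t)=\omega\Bigl(|x|+\varepsilon\gamma+g\int_0^T|v(s)|\,ds\Bigr)+g\int_0^tv(s)\,ds,
$$

$$
(\Phi v)(t)=-B_0\bigl(g\psi(x_v(t))\bigr).
$$

We have $\omega x_v(t)\ge\varepsilon\gamma$ almost everywhere. Since $\gamma^{p-2}=g^{-2}$, the mean value theorem gives

$$
g\,|\psi(x_v(t))-\psi(x_{\tilde v}(t))|\le2\varepsilon^{p-2}\int_0^T|v-\tilde v|\,ds.
$$

For small $T$, $\Phi$ is therefore a contraction of $C([0,T];L^2)$ with constant $1/2$. Its fixed point $v$ has norm at most $2\|\Phi0\|$, and this bound does not depend on $T$. Hence

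$$
x_v'=-B\psi(x_v),\qquad \|x_v(0)-x\|_p\le\varepsilon\|\gamma\|_p+CT.
$$

Since $x_v(t)\ne0$, a change of time gives a local solution of (1.2) starting at $x_v(0)$. Taking first $\varepsilon$ and then $T$ small completes the proof. □

Finally, we consider convex minimization in a Hilbert space by a gradient flow with a fixed preconditioner.

**Corollary 5.3.** *Let $A$ be a bounded linear monotone operator on a real Hilbert space $\mathcal H$. The problem*

$$
x'(t)+A\nabla f(x(t))=0,\qquad x(0)=x,\tag{5.2}
$$

*has a local solution for every convex $C^1$ function $f:\mathcal H\to\mathbb R$ and every $x\in\mathcal H$ if and only if $A-A^*$ is compact.*

*Proof.* If $A-A^*$ is not compact, apply Theorem 4.2 and take $f=\frac12\|\cdot\|_1^2$.

Suppose that it is compact. Put $X_m(t)=x$ for $t\le0$, and for $t\geq0$ define successively

$$
u_m(t)=\nabla f\bigl(X_m(t-1/m)\bigr),\qquad X_m(t)=x-A\int_0^tu_m.
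$$

Since $\nabla f$ is bounded near $x$, there is $T>0$ such that the $u_m$ are uniformly bounded and the $X_m$ are equi-Lipschitz on $[0,T]$. The monotonicity of $\nabla f$ then gives (3.1) with $B=A$. The argument following (3.1) provides a uniformly convergent subsequence, and its limit solves (5.2). □

In particular, take $A=e^{i\vartheta}$ with $|\vartheta|\le\pi/2$ on an infinite-dimensional complex Hilbert space. Then (5.2) is locally solvable for all convex $C^1$ functions and all initial points exactly when $\vartheta=0$. For $\vartheta=\pi/2$ we obtain a Hamiltonian system with a convex $C^1$ Hamiltonian and an initial point from which no solution starts.
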